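\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\mL}{\mathcal L}
\newcommand{\mR}{\mathcal R}
\newcommand{\mK}{\mathcal K}
\newcommand{\mT}{\mathcal T}
\newcommand{\mE}{\mathcal E}
\newcommand{\mF}{\mathcal F}
\newcommand{\mS}{\mathcal S}
\newcommand{\mV}{\mathcal V}
\newcommand{\mZ}{\mathcal Z}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\DeclareMathOperator{\vol}{vol}
\allowdisplaybreaks

\title{Global Convergence of ODELoRA at the Rate of Full Fine-Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ODELoRA, introduced by Gao and Tan, trains a low-rank adapter by integrating the projection of the full fine-tuning gradient flow. Its known linear convergence guarantee assumes that the factors stay uniformly non-degenerate and that a fixed fraction of the gradient survives the projection at every step. For matrix sensing, the second hypothesis has been verified only near the target and for a restricted isometry constant below $1/2$. We show that under random initialization the first hypothesis can be dropped, and the second is needed only while the smallest singular value of the adapter exceeds an exponentially decaying threshold. For a class of $\mu$-strongly convex objectives containing the matrix sensing model of Gao and Tan, no hypothesis on the trajectory remains. From a Gaussian initialization of any mean and scale, the loss decays with high probability like $e^{-2\mu t}$, the rate of full fine-tuning, up to a polynomial factor. This holds for every restricted isometry constant below one and every target of rank at most the adapter rank. The convergence time is logarithmic in the dimension, doubly logarithmic in the failure probability, and independent of the condition number of the target. We prove corresponding guarantees for the Euler and Runge--Kutta discretizations.
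\end{abstract}

\section{Introduction}
Low-rank adaptation (LoRA)~\cite{hu} fine-tunes a frozen weight matrix by adding a product $BA$ of two thin factors. The training problem is nonconvex even when the loss is strongly convex in the weights. Gradient descent on the factors converges from small random initialization in matrix factorization and sensing, at a speed that depends on the condition number of the target and can deteriorate when the rank is overestimated~\cite{yedu,xiong}.

Several optimizers use the product structure to avoid this slowdown, including Riemannian preconditioning~\cite{zp} and LoRA-Pro~\cite{lorapro}. Gao and Tan~\cite{gt} proposed ODELoRA, a differential equation for the factors whose product follows the Riemannian gradient flow on the fixed-rank manifold. Their main theorem~\cite[Theorem 3]{gt} gives linear convergence of its Euler and Runge--Kutta discretizations for strongly convex losses. It has two hypotheses on the iterates. The singular values of the factors must stay in a fixed compact subset of $(0,\infty)$, and the part of the gradient discarded by the projection must never exceed a fixed fraction, less than one, of the whole. A lower bound on the factors is also assumed in a later stationarity analysis of LoRA-Pro~\cite{tsd}.

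However, these hypotheses exclude the main difficulty. The fixed-rank manifold is not closed, and a trajectory can stall near matrices of smaller rank. Most guarantees for Riemannian or scaled gradient descent avoid this region by starting near the target~\cite{wei,tong,lihuang}. Hou, Li and Zhang~\cite{hou1} obtained a logarithmic convergence time from random initialization for positive semidefinite matrix factorization. For rank above one they assume distinct eigenvalues and further inequalities along the trajectory, and they treat the rank and the smallest target eigenvalue as constants. In~\cite{hou2} they proved, without a rate, that spurious limits of rank $r-1$ are almost surely avoided in that setting. For scaled gradient descent, which follows a different flow, global results cover matrix factorization from random~\cite{jia} or Nystr\"om~\cite{nystrom} initialization. A damped variant is covered in symmetric sensing with small initialization and a small isometry constant~\cite{xu}.

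In this paper, we bound the total effect of stalling by a polynomial. Our contributions are the following.
\begin{enumerate}[label=(\arabic*)]
\item For smooth strongly convex objectives and random initialization, we remove the non-degeneracy hypothesis of~\cite{gt} and waive the gradient hypothesis near rank-deficient matrices (Theorems~\ref{thm1} and~\ref{thm2}).
\item For a class of objectives that includes the sensing model of~\cite{gt}, we remove both hypotheses and prove global convergence of the flow at the rate of full fine-tuning (Theorem~\ref{thm3}). We need no eigengap, no small isometry constant, and no knowledge of the target rank.
\item We extend global convergence to Euler, RK2 and RK4. For exact-rank sensing with any fixed isometry constant, their balanced versions need polynomially many steps.
\item We show that the exponential rate and the doubly logarithmic dependence on the failure probability cannot be improved (Proposition~\ref{prop1}).
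\end{enumerate}

Section~\ref{sec2} recalls the method, Section~\ref{sec3} explains the argument, and Section~\ref{sec4} states the results. Section~\ref{sec5} discusses their limits. The proofs are in the appendices.

\section{Preliminaries}\label{sec2}
We fix notation and then describe the flow and its discretizations.

\subsection{Notation}
We assume $2r\le\min\{m,n\}$ and put $q=m+n$. The $m\times n$ matrices of rank exactly $r$ form a manifold $\mR$ of dimension $d=r(q-r)$, and $\vol$ denotes $d$-dimensional Hausdorff measure. We write $\|\cdot\|$ for the spectral norm, $W^+$ for the pseudoinverse, and $s(W)$ for the $r$-th largest singular value. For $W\in\mR$ and an objective $\mL$, let
\[
P=I-WW^+,\quad Q=I-W^+W,\quad \Pi_W\xi=\xi-P\xi Q,\quad G=\nabla\mL(W),\quad N=PGQ .
\]
Thus $\Pi_W$ is the orthogonal projection onto the tangent space, and $N$ is the normal part of the gradient. Primes, hats and subscripts on $W$ carry over to these symbols. The letter $C$ denotes positive absolute constants that may change between occurrences.

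\subsection{Low-Rank Adaptation and ODELoRA}
We absorb the pretrained weights into $\mL$, so the problem is to minimize $\mL(BA)$ over $A\in\mathbb R^{r\times n}$ and $B\in\mathbb R^{m\times r}$. Write $Z=(A,B)$ and $W=\pi(Z):=BA$. ODELoRA~\cite{gt} is the equation
\begin{equation}\label{ode}
\dot Z=F(Z):=\bigl(-B^+G+XA,\ -PGA^+-BX\bigr),
\end{equation}
where $X$ is the unique, symmetric solution of
\[
HX+XH=B^+GA^\top+AG^\top B^{+\top},\qquad H=AA^\top+B^\top B .
\]
Substitution gives
\begin{equation}\label{flow}
\dot W=\mV(W):=-\Pi_WG=-G+N,\qquad \frac{d}{dt}\bigl(AA^\top-B^\top B\bigr)=0 .
\end{equation}
The first equation is the dynamical low-rank approximation~\cite{kl} of full fine-tuning, $\dot W=-G$.

\subsection{Numerical Solvers}
The three solvers in~\cite{gt} have the form
\begin{equation}\label{rk}
Z^{(1)}=Z_k,\qquad Z^{(i)}=Z_k+hc_iF(Z^{(i-1)}),\qquad Z_{k+1}=Z_k+h\sum_ib_iF(Z^{(i)}).
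\end{equation}
Euler has $b=(1)$. RK2 has $b=(\frac12,\frac12)$ and $c_2=1$. RK4 has $b=\frac16(1,2,2,1)$ and $(c_2,c_3,c_4)=(\frac12,\frac12,1)$. We call these the \emph{plain} schemes.

ODELoRA is designed for the balanced manifold $AA^\top=B^\top B$, which \eqref{rk} preserves only approximately. The \emph{balanced} schemes replace $Z_k$, before each step, by a balanced pair with the same product $W_k$. This costs $\mathcal O(qr^2)$ operations; rebalancing in LoRA is studied in~\cite{castin}. Every statement below about a scheme applies to all three solvers.

\section{The Proposed Approach}\label{sec3}
This section is an informal guide to the proofs.

\subsection{Motivation}
By \eqref{flow}, ODELoRA falls behind full fine-tuning only when $N$ is a noticeable part of $G$. At such a point, the curvature of $\mR$ expands one direction at rate $\|N\|/s(W)$. A stall near a rank-deficient matrix is therefore very unstable. The principal curvatures come in opposite pairs, so they do not affect volume. The density of a randomly initialized trajectory thus grows at most exponentially in time, however close it comes to losing rank.

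These two facts limit the instability that a typical trajectory can accumulate. We show that the integral of $\fro G/s(W)$ over the stalled times is polynomially bounded (Lemma~\ref{lem:stall}). In matrix sensing, a stall at time $t$ forces $s(W)$ to be of order $e^{-\mu t}$ or smaller, so late stalls must be exponentially short.

The obstacle is that the unstable direction can turn as quickly as it expands, while the singular values of $W$ occupy many scales. We handle this by clipping the singular values at a level $\ell$. The clipped matrix has kinetic energy proportional to $\ell$, which allows only polynomially many rapid turns at each scale.

\subsection{Relations to Other Analyses}
The unbounded instability of rank-deficient saddles was identified in~\cite{hou1,hou2}. The curvature of $\mR$ is computed in~\cite{amt,fl}, and its vanishing mean curvature is proved in~\cite{bch,koz}. Excluding small singular sets by volume preservation is classical~\cite{aiz}. Comparing two trajectories to show that a stalled set is thin is an idea of Jin et al.~\cite{jin}, who inject fresh noise at each saddle. Without such noise, ordinary saddles can cost exponential time~\cite{du}. Here the only randomness is the initialization. We also use the decay of the component outside the target column space, which has analogues in~\cite{yedu,jia}.

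\section{Theoretical Analysis}\label{sec4}
We first treat general strongly convex objectives, then remove the remaining hypothesis for matrix sensing, and finally discuss sharpness.

\subsection{ODELoRA under Strongly Convex Objectives}
\begin{assumption}\label{as1}
The objective $\mL\in C^2(\mathbb R^{m\times n})$ is $\mu$-strongly convex and $M$-smooth. Its minimizer $W^\star$ has rank at most $r$.
\end{assumption}

\begin{assumption}\label{as2}
The entries of $A_0$ and $B_0$ are independent Gaussian variables with arbitrary means and with variances at least $\rho^2>0$.
\end{assumption}

Assumption~\ref{as2} includes an arbitrarily small perturbation of any fixed initialization. Fix $p\in(0,1)$ and a number $R\ge\max\{\fro{W^\star},\rho^2\}$ such that $\fro{A_0}^2+\fro{B_0}^2\le R$ with probability at least $1-p/2$. With a sufficiently large absolute constant $C_0$, put
\[
f=\mL-\mL(W^\star),\qquad \kappa=\frac M\mu,\qquad \Gamma=\frac{q\kappa R}{\rho^2p},\qquad \Lambda(t)=C_0q^2(Mt+\log\Gamma).
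\]

The gradient hypothesis of~\cite[Theorem 3]{gt} is that $\fro N^2\le\varepsilon\fro G^2$ at every step. We weaken it. Given $\varepsilon\in[0,1)$ and $K\ge R$, let $\nu=(1-\varepsilon)\mu$. Our condition at time $t$ is
\begin{equation}\label{cond}
\fro N^2\le\varepsilon\fro G^2\qquad\text{or}\qquad \min\{s(W),\fro G/M\}\le Ke^{-\nu t}.
\end{equation}

\begin{theorem}\label{thm1}
Under Assumptions~\ref{as1} and~\ref{as2}, the following holds with probability at least $1-p$. The solution of \eqref{ode} exists for all time. For all $T\ge0$, $\varepsilon\in[0,1)$ and $K\ge R$, if \eqref{cond} holds on $[0,T]$, then
\[
f(W(T))\le MK^2\Lambda(T)^Ce^{-2\nu T}.
\]
\end{theorem}

\begin{theorem}\label{thm2}
Under Assumptions~\ref{as1} and~\ref{as2}, fix $T\ge0$ and a step size with $Mh\le(\Gamma e^{MT})^{-Cr}$. With probability at least $1-p$, the balanced scheme is well defined for $kh\le T$ and has the following property. For all such $k$, all $\varepsilon\in[0,1)$ and all $K\ge R$, if $W_j$ satisfies \eqref{cond} at time $jh$ for every $j\le k$, then
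\[
f(W_k)\le MK^2\Lambda(T)^Ce^{-2\nu kh}.
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{appB}. Near-degeneracy of the factors, which is excluded by assumption in~\cite{gt}, is here one of the ways to satisfy \eqref{cond}.

\subsection{ODELoRA for Matrix Sensing}
The sensing model of~\cite{gt} is
\begin{equation}\label{sens}
\mL(W)=\tfrac12\fro{(W-W^\star)S}^2,\qquad S\in\mathbb R^{n\times o},
\end{equation}
where $W\mapsto WS$ has restricted isometry constant $\delta<1$. Testing on rank-one matrices gives $(1-\delta)I\preceq SS^\top\preceq(1+\delta)I$, so Assumption~\ref{as1} holds with $\mu=1-\delta$ and $M=1+\delta$. In addition to non-degeneracy of all iterates, \cite[Theorem 4]{gt} requires a factorization $W^\star=B^\star A^\star$ with
\[
\delta\,\frac{\|A^\star\|}{s(A^\star)}+\frac{\fro{(W_0-W^\star)S}}{\sqrt{1-\delta}\,s(A^\star)s(B^\star)}<1-\delta .
\]
This forces $\delta<1/2$, $\operatorname{rank}W^\star=r$ and $\fro{W_0-W^\star}<s(W^\star)$. We use only the following property of the objective.

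\begin{definition}\label{def1}
The objective is \emph{aligned} if there is an orthogonal projector $P_\star$ on $\mathbb R^m$, with kernel of dimension at most $r$, such that $P_\star W=0$ implies $P_\star\nabla\mL(W)=0$.
\end{definition}

In other words, full fine-tuning preserves some column space of dimension at most $r$. The algorithm does not know this space. The objective \eqref{sens} is aligned, with $P_\star=I-W^\star W^{\star+}$. So is $\sum_i\phi_i(\|Wx_i-y_i\|^2)+\lambda\fro W^2$ whenever the $y_i$ span at most $r$ dimensions. This includes pseudo-Huber regression with weight decay.

\begin{theorem}\label{thm3}
Let Assumptions~\ref{as1} and~\ref{as2} hold, and let $\mL$ be aligned. Put $\chi=1$ for the sensing objective \eqref{sens} and $\chi=r$ otherwise. Each of the following holds with probability at least $1-p$.
\begin{enumerate}[label=(\alph*)]
\item The solution of \eqref{ode} exists for all time, and
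\[
f(W(t))\le MR^2\Lambda(t)^Ce^{-2\mu t}\qquad\text{for all }t\ge0 .
\]
\item For fixed $T$ and $h$ with $Mh\le(\Gamma e^{MT})^{-C\chi}$, the balanced scheme satisfies $f(W_k)\le MR^2\Lambda(T)^Ce^{-2\mu kh}$ whenever $kh\le T$.
\item Suppose $\operatorname{rank}W^\star=r$, and put $\Gamma_\star=\Gamma R/s(W^\star)$. For fixed $h$ with $Mh\le\Gamma_\star^{-C\kappa\chi}$, the balanced scheme satisfies
\begin{equation}\label{alltime}
f(W_k)\le MR^2(q\kappa\log\Gamma_\star)^Ce^{-\mu kh}\qquad\text{for all }k\ge0 .
\end{equation}
\item Suppose $\operatorname{rank}W^\star=r$. There is $h_0>0$, depending on the problem and on $(A_0,B_0)$, such that the plain scheme satisfies \eqref{alltime} for every $h\le h_0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{appC}. By (a) and strong convexity, for $\epsilon\in(0,1)$ we have $\fro{W(t)-W^\star}\le\epsilon R$ as soon as
\begin{equation}\label{time}
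t\ge\frac1\mu\log\frac1\epsilon+\frac C\mu\log\Bigl(q\kappa\log\frac\Gamma\epsilon\Bigr).
\end{equation}
The first term is the time taken by full fine-tuning. The second is logarithmic in the dimension and doubly logarithmic in $1/p$ and $R/\rho^2$. The target enters only through the bound $R$ on its norm.

Parts (a) and (b) allow $\operatorname{rank}W^\star<r$, where no sequence converging to the target can satisfy the non-degeneracy hypothesis of~\cite{gt}. For sensing, part (c) gives $\Gamma_\star^{C\kappa}\log(2/\epsilon)$ iterations, which is polynomial for each fixed $\delta<1$.

\subsection{Sharpness}
\begin{proposition}\label{prop1}
Consider \eqref{ode} for \eqref{sens} with $S=I$, $r=1$, $\fro{W^\star}=1$ and standard Gaussian factors.
\begin{enumerate}[label=(\alph*)]
\item Almost surely, $f(W(t))\ge\frac12e^{-2t}\fro{P_\star W_0}^2>0$ for all $t$.
\item There is $c=c(m,n)>0$ such that for every $\zeta\in(0,\frac1{10})$, with probability at least $c\zeta$, we have $\fro{W(t)-W^\star}\ge\frac12$ for all $t\le\log(\frac12\log\frac1\zeta)$.
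\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{appD}. It shows that the leading constant in \eqref{time} and the order $\log\log(1/p)$ are optimal.

Strong convexity alone cannot give Theorem~\ref{thm3}, because weighted low-rank approximation has spurious local minima~\cite{sj}. For example, take $m=n=2$, $r=1$, $\mu<1/8$ and
\[
\mL(W)=\tfrac12\bigl[(w_{11}-1)^2+(w_{22}-1)^2\bigr]+\tfrac\mu2\bigl[(w_{12}-1)^2+(w_{21}-1)^2\bigr].
\]
A rank-one matrix with $w_{12}=0$ has $w_{11}w_{22}=0$, so its loss is at least $1/2$. The loss at $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ is $4\mu<1/2$. A flow started nearby therefore keeps $w_{12}<0$ and cannot approach $W^\star$.

\section{Conclusion and Discussions}\label{sec5}
Under random initialization, passages near rank-deficient matrices cost ODELoRA only a polynomial factor in the loss. For aligned objectives this gives global convergence at the rate of full fine-tuning.

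The results have several limits. We assume a $C^2$ objective with global curvature bounds, whereas~\cite{gt} states its bounds on a feasible region. The model \eqref{sens} has one-sided measurements, and general restricted isometries need not be aligned. Our step sizes are explicit only for the balanced schemes. They are far smaller than those used in practice, or those proved for scaled gradient descent when $S=I$~\cite{jia}. We do not know whether \eqref{time} persists for steps of order $1/M$.

\appendix

\section{Geometry of the Fixed-Rank Manifold}

\begin{lemma}\label{lem:sec}
For $W,W'\in\mR$ and $D=W-W'$,
\begin{equation}\label{proj}
P-P'=-P'DW^+-W'^{+\top}D^\top P,\qquad Q-Q'=-W^+DQ'-QD^\top W'^{+\top},
\end{equation}
and
\begin{equation}\label{secant}
\begin{split}
\mV(W)-\mV(W')={}&-\Pi_{W'}(G-G')-W'^{+\top}D^\top PGQ-P'GQD^\top W'^{+\top}\\
&-P'DW^+GQ-P'GW^+DQ' .
\end{split}
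\end{equation}
The operator $\mS_W\xi=-W^{+\top}\xi^\top N-N\xi^\top W^{+\top}$ is self-adjoint and satisfies $\mS_W=\Pi_W\mS_W\Pi_W$. Its trace is zero and its largest eigenvalue is $\|N\|/s(W)$.
\end{lemma}

\begin{proof}
We have $P-P'=(I-P')P-P'(I-P)$, where $P'(I-P)=P'DW^+$ and $P(I-P')=-PDW'^+$. This gives the first identity, and the second follows by applying it to the transposes. Substituting both into
\[
\mV(W)-\mV(W')=-\Pi_{W'}(G-G')+(P-P')GQ+P'G(Q-Q')
\]
gives \eqref{secant}.

Let $(s_j,u_j,v_j)$ and $(\gamma_i,\tilde u_i,\tilde v_i)$ be the nonzero singular triples of $W$ and $N$. The matrices $\tilde u_iv_j^\top$ and $u_j\tilde v_i^\top$ are tangent and orthonormal. The operator $\mS_W$ exchanges the two members of each pair and multiplies by $-\gamma_i/s_j$. It vanishes on the orthogonal complement of all these pairs. Its nonzero eigenvalues are therefore $\pm\gamma_i/s_j$.
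\end{proof}

The \emph{cell} centered at $\hat W\in\mR$ is the set of $W\in\mR$ with $\|P-\hat P\|\le\frac18$ and $\|Q-\hat Q\|\le\frac18$. Write $\hat\Pi=\Pi_{\hat W}$. Let $\hat U,\hat V$ be orthonormal bases of the column and row spaces of $\hat W$, and let $\hat U_\perp$ complete $\hat U$. Then $(\hat U^\top W,\hat U_\perp^\top W\hat V)$ are orthonormal coordinates of $\hat\Pi W$.

\begin{lemma}\label{lem:cell}
The manifold $\mR$ is covered by at most $33^{qr}$ cells. Within a cell, $\fro{W-W'}\le2\fro{\hat\Pi(W-W')}$. Hence $\vol(\hat\Pi\mK)\le\vol(\mK)\le2^d\vol(\hat\Pi\mK)$ for every subset $\mK$ of the cell.
\end{lemma}

\begin{proof}
The pairs $(U,V)$ of orthonormal frames lie in the unit ball of the norm $\max\{\|U\|,\|V\|\}$, in dimension $qr$. A maximal $\frac1{16}$-separated set of such pairs has at most $33^{qr}$ elements and gives the covering.

Next, $P'DQ=0$, so $\fro{PDQ}=\fro{(P-P')DQ}\le\frac14\fro D$. It follows that $\fro{\hat PD\hat Q}\le\frac12\fro D$, which proves the remaining claims.
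\end{proof}

\section{Proof for Theorems~\ref{thm1} and~\ref{thm2}}\label{appB}

\subsection{A Common Setting for the Flow and the Solvers}
Write $F(Z)=\mF(Z)\nabla\mL(\pi Z)$. The linear operator $\mF(Z)$ does not depend on $\mL$, is homogeneous of degree $-1$ in $Z$, and satisfies
\[
\mathrm d\pi(Z)\mF(Z)=-\Pi_{\pi Z},\qquad \mF(Z)=\mF(Z)\Pi_{\pi Z}.
\]
By homogeneity we may rescale the factors, the objective and time so that
\[
M=1,\qquad R=\sqrt\mu/10 .
\]
This leaves $\Gamma$ unchanged. We then have $\Gamma\ge q\kappa/p\ge4$ and $R\ge\rho^2\ge\Gamma^{-2}$.

It suffices to consider horizons $T\ge1$. Fix one, and set
\[
\Lambda=\Lambda(T),\qquad \sigma=(\Gamma e^T)^{-C_0\chi},\qquad \Omega=\{W\in\mR:\fro W<\tfrac12,\ s(W)>\sigma\},
\]
where $\chi=1$ for \eqref{sens} and $\chi=r$ otherwise. On $\Omega$ we have $\fro G\le1$. The constants $C$ in Lemmas~\ref{lem:path}--\ref{lem:stall} do not depend on $C_0$. Taking $C_0$ large ensures
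\[
\log(1/\sigma)\le\Lambda,\qquad 3\sigma\le1/\Lambda,\qquad \sigma T\le Re^{-T}.
\]

A \emph{path} is either a solution of $\dot W=\mV(W)$ or the following interpolation of a balanced scheme. With $Z_k$ balanced, put
\[
Z(t)=Z_k+(t-kh)\sum_ib_iF(Z^{(i)}),\qquad W(t)=\pi(Z(t)),\qquad kh\le t\le(k+1)h .
\]
We fix one of these dynamics. A path is \emph{alive} at time $t$ if $W([0,t])\subset\Omega$.

Balanced pairs with a given product are unique up to $(A,B)\mapsto(O^\top A,BO)$ with $O$ orthogonal, and $F$ commutes with this action. They can be chosen locally smoothly in $W$: take $B=(WW^\top)^{1/4}U$ and $A=B^+W$, where $U$ is a smooth orthonormal basis of the column space. A living path therefore depends only on $W_0$, and both $W(t)$ and its right derivative $\dot W(t)$ are $C^1$ in $W_0$.

Let $\mZ=\{Z:\pi Z\in\Omega,\ \|A\|<1,\ \|B\|<1\}$. It contains all balanced factorizations of points of $\Omega$.

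\begin{lemma}\label{lem:path}
Let $h\le\sigma^{C_1}$ with $C_1$ a large absolute constant. Any two living paths satisfy
\begin{equation}\label{defect}
\dot W=\mV(W)+E,\qquad \fro E\le\sigma,\qquad \fro{E-E'}\le4\fro{W-W'} .
\end{equation}
Moreover, a step \eqref{rk} from any $Z_k\in\mZ$, balanced or not, satisfies
\begin{equation}\label{descent}
f(W_{k+1})\le f(W_k)-\tfrac23h\fro{\Pi_{W_k}G_k}^2,\qquad \fro{Z_{k+1}-Z_k}\le h\sigma^{-C}\fro{G_k}.
\end{equation}
\end{lemma}

\begin{proof}
For the flow, $E=0$. For a scheme, consider the Frobenius ball of radius $\sigma/2$ about $Z_k\in\mZ$. On it, the singular values of both factors lie in $[\sigma/2,2]$. The maps $\mF(Z)$ and $\Pi_{\pi Z}$ are built from finitely many products and from the inverses of $AA^\top$, $B^\top B$ and $X\mapsto HX+XH$. They and their first two derivatives are therefore bounded by $\sigma^{-C}$, in the operator norms induced by $\fro\cdot$. In particular, $F$ is bounded and Lipschitz with constant $\sigma^{-C}$.

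View the stages and $Z(t)$ as functions of the starting point $Z$, ranging over the concentric ball of radius $\sigma/4$. Call such a function \emph{small} if its supremum and its Lipschitz constant are at most $h\sigma^{-C}$. By induction over the stages, $Z^{(i)}-Z$ and $Z(t)-Z$ are small, and these points stay in the larger ball. The bounds on second derivatives show that $\pi Z^{(i)}-\pi Z$, $W(t)-\pi Z$ and $\mF(Z^{(i)})-\mF(Z(t))$ are small as well. With $G^{(i)}=\nabla\mL(\pi Z^{(i)})$,
\begin{equation}\label{Eform}
E=\sum_ib_i\Bigl\{\mathrm d\pi(Z(t))\bigl[\mF(Z^{(i)})-\mF(Z(t))\bigr]G^{(i)}-\Pi_{W(t)}\bigl[G^{(i)}-G(t)\bigr]\Bigr\}.
\end{equation}
Thus $\fro E\le h\sigma^{-C}\le\sigma^3$.

For two paths, let $\theta=\fro{W_k-W_k'}$. If $\theta>\sigma^2$, then $\fro{W(t)-W'(t)}\ge\sigma^2/2\ge\fro{E-E'}$. Suppose $\theta\le\sigma^2$. For a balanced pair, let $J=\binom{B}{A^\top}$. Then $JJ^\top$ is twice the positive part of $\left(\begin{smallmatrix}0&W\\W^\top&0\end{smallmatrix}\right)$, so it is $C$-Lipschitz in $W$, and $s(J)^2=2s(W)$. By~\cite[Lemma 5.4]{tu}, any two matrices with $r$ columns satisfy
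\[
\min_{O^\top O=I}\fro{J'-JO}^2\le\frac{\fro{J'J'^\top-JJ^\top}^2}{2(\sqrt2-1)s(J)^2}.
\]
We can therefore choose the balanced pairs with $\fro{Z_k-Z_k'}\le C\theta/\sqrt\sigma\le\sigma/4$.

Each small function above now changes by at most $\theta/10$ between these points. In particular, $\fro{W(t)-W'(t)}\ge0.9\theta$, and each gradient in \eqref{Eform} changes by at most $1.1\theta$. The first term in braces is small. The change of $\Pi_{W(t)}$ contributes at most $\theta/10$, because it acts on a matrix of norm at most $h\sigma^{-C}$. Hence $\fro{E-E'}\le2.4\theta$, which proves \eqref{defect}.

Finally, put $\gamma=\fro{\Pi_{W_k}G_k}$. Then $\fro{F(Z_k)}\le\sigma^{-C}\gamma$, and induction over the stages gives $\fro{Z_{k+1}-Z_k-hF(Z_k)}\le h^2\sigma^{-C}\gamma$. The gradient of $f\circ\pi$ is $C$-Lipschitz on the ball. At $Z_k$ it has norm at most $2\gamma$ and inner product $-\gamma^2$ with $F(Z_k)$. Taylor's inequality gives \eqref{descent}.
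\end{proof}

\subsection{Volume Estimates}
Let $P_\star$ be as in Definition~\ref{def1} if $\mL$ is aligned, and let $P_\star=I$ otherwise. Its rank is at least $r$. Let $\mE$ be the event
\[
\fro{A_0}^2+\fro{B_0}^2\le R,\qquad s(A_0)\ge\Gamma^{-5},\qquad s(P_\star B_0)\ge\Gamma^{-5}.
\]
If a matrix with $r$ rows has $r$-th singular value at most $x$, some row lies within $\sqrt r\,x$ of the span of the others. For $A_0$ and $(P_\star B_0)^\top$, conditionally on the other rows, this distance is at least the absolute value of a Gaussian variable of variance at least $\rho^2$. Each singular value bound thus fails with probability at most $r^{3/2}\Gamma^{-5}/\rho\le p/8$. Hence $\Pr(\mE)\ge1-3p/4$. On $\mE$ we have $W_0\in\Omega$.

\begin{lemma}\label{lem:vol}
For every $t\le T$ and every Borel set $\mK\subset\mR$,
\[
\Pr\bigl(\mE,\ \text{alive at }t,\ W(t)\in\mK\bigr)\le(\Gamma e^T)^{7qr}\vol(\mK)\le e^\Lambda\vol(\mK).
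\]
\end{lemma}

\begin{proof}
First take $t=0$. By partitioning $\mK$, we may assume that it lies in one cell. Put $B_1=\hat U^\top B_0$ and $B_2=\hat U_\perp^\top B_0$. On the event in question, $B_1$ lies in a cube of side one, and $s(B_1),s(A_0\hat V)\ge\Gamma^{-5}/2$. For fixed $B_1$, the map $(A_0,B_2)\mapsto(B_1A_0,B_2A_0\hat V)$ gives the coordinates of $\hat\Pi W_0$. On this event it is injective, with Jacobian
\[
|\det B_1|^n\,|\det(A_0\hat V)|^{m-r}\ge(\Gamma^{-5}/2)^d .
\]
The density of $(A_0,B_0)$ is at most $\Gamma^{qr}$. The probability is therefore at most $\Gamma^{7qr}\vol(\mK)$.

Now consider $W_0\mapsto W(t)$ on the open set of initial points alive at $t$. By \eqref{secant} and \eqref{defect}, the difference of two paths obeys $\fro{\dot D}\le(5+4/\sigma)\fro D$. Gr\"onwall's inequality, run backward, shows that this map and its differential are injective. Passing to the limit in the same two formulas, a transported tangent vector $\xi$ satisfies
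\[
\fro{\Pi_W\dot\xi-\mS_W\xi}\le5\fro\xi .
\]
The logarithmic derivative of the Jacobian is the trace of $\xi\mapsto\Pi_W\dot\xi$ on the tangent space. Since $\mS_W$ has trace zero, it is at least $-5d$. The preimage of $\mK$ thus has volume at most $e^{5dt}\vol(\mK)$, and the case $t=0$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:alive}
$\Pr(\mE,\ \text{not alive at }T)\le(\Gamma e^T)^{-2}$.
\end{lemma}

\begin{proof}
The defect $E$ is tangent, so $\dot f=-\fro{\Pi_WG}^2+\langle\Pi_WG,E\rangle\le\sigma^2/4$ while the path is alive. On $\mE$ we have $f(W_0)\le2R^2$, and hence $f\le\frac92R^2$. Strong convexity gives $\fro W\le R+3R/\sqrt\mu\le0.4$. The path can therefore leave $\Omega$ only by reaching $s(W)=\sigma$.

For \eqref{sens}, put $W_\perp=P_\star W$. Since $P_\star G=W_\perp SS^\top$, $SS^\top\preceq I$ and $NW_\perp^\top=0$,
\begin{equation}\label{gram}
\frac d{dt}\bigl(W_\perp W_\perp^\top\bigr)=-2W_\perp SS^\top W_\perp^\top+P_\star EW_\perp^\top+W_\perp E^\top P_\star\succeq-2W_\perp W_\perp^\top-\sigma I .
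\end{equation}
Thus $s(W)^2\ge s(W_\perp)^2\ge e^{-2T}\Gamma^{-20}-\sigma/2>\sigma^2$, and no exit occurs.

For other objectives, $\chi=r$. We bound the volume of $\mK=\{W\in\Omega:s(W)\le2\sigma\}$, assuming $n\ge m$ by transposition. In each cell, the coordinate block $\hat U^\top W$ has a row within $2\sqrt r\,\sigma$ of the span of the others, and the whole coordinate vector has norm at most $1/2$. Fubini's theorem and Lemma~\ref{lem:cell} give
\[
\vol(\mK)\le66^{qr}\,r\,(4\sqrt r\,\sigma)^{n-r+1}.
\]
Paths have speed at most $2$, so an exiting path is alive and in $\mK$ at some time in $\frac\sigma2\mathbb Z\cap[0,T]$. There are at most $3T/\sigma$ such times, and $n-r\ge q/4$. By Lemma~\ref{lem:vol}, the probability of exit is at most $(\Gamma e^T)^{Cqr}\sigma^{q/4}=(\Gamma e^T)^{(C-C_0/4)qr}$.
\end{proof}

\subsection{The Total Effect of Stalling}
For a path alive at $T$, let
\[
\mT=\{t\in[0,T]:\fro G\ge\sigma,\ \fro N\ge\fro G/\Lambda\}.
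\]

\begin{lemma}\label{lem:stall}
$\displaystyle\Pr\Bigl(\mE,\ \text{alive at }T,\ \int_\mT\frac{\fro G}{s(W)}\,dt>\Lambda^{27}\Bigr)\le e^{-\Lambda}$.
\end{lemma}

\begin{proof}
All paths in this proof are alive at $T$.

\emph{Step 1: scales and windows.} For powers of two $a,g\in[\sigma/2,1]$, let $\mT_{a,g}$ be the set of $t\in\mT$ with $s(W)\in[a,2a]$ and $\fro G\in[g,2g]$. These sets cover $\mT$, and there are at most $C\Lambda^2$ of them. A pair with $g/a\le\Lambda^9$ contributes at most $2T\Lambda^9$ to the integral.

Fix a pair with $g/a>\Lambda^9$, and put $\eta=\Lambda^{-5}$. Divide $[0,T]$ into closed windows of equal length
\[
\tau\in[\tfrac12\Lambda^4a/g,\ \Lambda^4a/g].
\]
Then $\tau\le\eta$. Let $Y(t)$ be obtained from $W(t)$ by replacing each singular value $x$ by $\min\{x,a/\eta\}$. Call a window \emph{active} if it meets $\mT_{a,g}$. Call it \emph{quiet} if $\fro{Y(t)-Y(t')}\le\eta a$ for all $t,t'$ in it.

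We have $\fro{\dot G}\le\fro{\dot W}\le\fro G+\sigma$ and $\sigma\le2g$. By Gr\"onwall's inequality,
\begin{equation}\label{slow}
\fro G+\fro{\dot G}\le Cg\qquad\text{within time $2$ of any point of }\mT_{a,g}.
\end{equation}

\emph{Step 2: few active windows fail to be quiet.} The map $W\mapsto Y$ is the Frobenius projection onto the convex set $\{\|\cdot\|\le a/\eta\}$, so it is firmly nonexpansive. Hence $Y(t)$ is Lipschitz and $\fro{\dot Y}^2\le\langle\dot Y,\dot W\rangle$ almost everywhere. The curve $Y$ lies in $\mR$ and has the same row and column spaces as $W$, so $\langle\dot Y,N\rangle=0$. By \eqref{defect} and Young's inequality,
\[
\tfrac12\fro{\dot Y}^2\le-\langle\dot Y,G\rangle+\tfrac12\sigma^2=-\frac d{dt}\langle Y,G\rangle+\langle Y,\dot G\rangle+\tfrac12\sigma^2 .
\]
Let $j$ be an integer such that an active window starts in $[j,j+1)$. Then \eqref{slow} holds on $[j,j+2]\cap[0,T]$. Since $\fro Y\le\sqrt r\,a/\eta$ and $\sigma^2\le4ag$,
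\[
\int_{[j,j+2]\cap[0,T]}\fro{\dot Y}^2\,dt\le C\sqrt r\,ag/\eta .
\]
By Cauchy--Schwarz, a window that is not quiet contributes at least $\eta^2a^2/\tau\ge\eta^2ag/\Lambda^4$ to this energy. At most $CT\sqrt r\,\Lambda^4\eta^{-3}\le C\Lambda^{20}$ windows are therefore active and not quiet. Each contributes at most $2\Lambda^4$ to $\int_{\mT_{a,g}}\fro G/s(W)\,dt$.

Summing over $(a,g)$ gives at most $C\Lambda^{26}\le\Lambda^{27}$. It remains to show that, outside an event of probability $e^{-\Lambda}$, no window is both active and quiet.

\emph{Step 3: the geometry is nearly constant on an active quiet window.} Define the \emph{profile} of $W$ to be $(P,Q,aW^+,G/g)$, normed by the largest of the four spectral norms. On an active quiet window, Weyl's inequality gives $s(Y)\in[a/2,3a]$, and hence $s(W)=s(Y)$. Applying \eqref{proj} to $Y$ shows that $P$ and $Q$ vary by at most $4\eta$. The pseudoinverse perturbation bound~\cite{wedin}
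\[
\|Y^+-Y'^+\|\le3\max\{\|Y^+\|,\|Y'^+\|\}^2\|Y-Y'\|
\]
shows that $aY^+$ varies by at most $12\eta$. Also $\|aW^+-aY^+\|\le\eta$, and $G/g$ varies by at most $C\tau$ by \eqref{slow}. The profile thus has norm at most $C$ and varies by at most $C\eta$ on the window.

Fix a window $[t_0,t_0+\tau]$. Let $\mK$ be the set of positions $W(t_0)$ of paths for which it is active and quiet. Both are closed conditions within the open set of initial points alive at $T$, so $\mK$ is a countable union of compact sets. Profiles lie in a space of dimension $q^2$. Covering the possible profiles by closed balls of radius $\eta$ covers $\mK$ by at most $(C/\eta)^{q^2}$ pieces, each again a countable union of compact sets.

\emph{Step 4: each piece is thin.} Fix a piece $\mK'$ and a point $\hat W\in\mK'$. Throughout the window, every path through $\mK'$ has profile within $C\eta$ of that of $\hat W$. In particular, it stays in the cell centered at $\hat W$. Comparing with a time in $\mT_{a,g}$, the largest eigenvalue of $\mS_{\hat W}$ satisfies
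\[
\lambda=\frac{\|\hat N\|}{s(\hat W)}\ge\frac{g/(\Lambda\sqrt q)-C\eta g}{3a}\ge\frac{2g}{a\Lambda^2}.
\]
Hence $\lambda\tau\ge\Lambda^2$. Let $z$ be a corresponding eigenvector, which is tangent at $\hat W$.

Take two paths through $\mK'$, with difference $D$, and put $x(t)=\hat\Pi D(t_0+t)$. In the last four terms of \eqref{secant}, replace every projector, pseudoinverse and gradient by its value at $\hat W$. The error is at most $C\eta(g/a)\fro D$. Two of the resulting terms sum to $\mS_{\hat W}D=\mS_{\hat W}x$, and $\hat\Pi$ annihilates the other two. The first term of \eqref{secant} and $E-E'$ contribute at most $5\fro D\le\eta(g/a)\fro D$. By Lemma~\ref{lem:cell},
\[
\fro{\dot x-\mS_{\hat W}x}\le\omega\fro x,\qquad \omega=C\eta g/a,\qquad \omega\tau\le C/\Lambda\le\tfrac14 .
\]
Thus $\fro{x(t)}\le e^{(\lambda+\omega)t}\fro{x(0)}$, and variation of constants gives
\[
\fro{x(\tau)-e^{\tau\mS_{\hat W}}x(0)}\le e^{\lambda\tau}(e^{\omega\tau}-1)\fro{x(0)}\le\tfrac12e^{\lambda\tau}\fro{x(0)} .
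\]
If $x(0)$ is parallel to $z$, it follows that $1\ge\fro{x(\tau)}\ge\frac12e^{\Lambda^2}\fro{x(0)}$.

Every line parallel to $z$ therefore meets the Borel set $\hat\Pi\mK'$ in a set of diameter at most $2e^{-\Lambda^2}$. As $\hat\Pi\mK'$ lies in a ball of radius $1/2$, Fubini's theorem and Lemma~\ref{lem:cell} give $\vol(\mK')\le2^{d+1}e^{-\Lambda^2}$.

There are at most $C\Lambda^2T/\sigma\le e^{2\Lambda}$ windows over all pairs $(a,g)$. By Lemma~\ref{lem:vol}, the probability that $\mE$ holds and some window is active and quiet is at most
\[
e^{2\Lambda}\,e^{\Lambda}\,(C\Lambda^5)^{q^2}\,2^{d+1}e^{-\Lambda^2}\le e^{C\Lambda\log\Lambda-\Lambda^2}\le e^{-\Lambda}.\qedhere
\]
\end{proof}

\subsection{Completion of the Proof}\label{appB4}
Call a path \emph{good at $T$} if $\mE$ holds, the path is alive at $T$, and the integral in Lemma~\ref{lem:stall} is at most $\Lambda^{27}$. By Lemmas~\ref{lem:alive} and~\ref{lem:stall},
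\begin{equation}\label{good}
\Pr(\mE,\ \text{not good at }T)\le2(\Gamma e^T)^{-2}\le\tfrac p8e^{-2T}.
\end{equation}
This event does not involve $\varepsilon$ or $K$.

Consider a good path that satisfies \eqref{cond} up to a time $T'\le T$, at grid times only in the case of a scheme. Note that $Ke^{-\nu t}\ge\sigma$. We claim that for all $t\le T'$,
\begin{equation}\label{cond2}
\fro N^2\le(\varepsilon+\Lambda^{-1})\fro G^2\qquad\text{or}\qquad\min\{s(W),\fro G\}\le2Ke^{-\nu t}.
\end{equation}
For the flow this is immediate. During one step of a scheme, $s(W)$ and $G$ change by at most $2h$, and $N$ changes by at most $Ch/\sigma$ by \eqref{proj}. The second alternative of \eqref{cond} at the start of the step thus implies the second alternative of \eqref{cond2}. The first implies $\fro N\le\sqrt\varepsilon\fro G+\sigma^2$. Then either $\fro G\le\sigma$ or $\fro N^2\le(\varepsilon+3\sigma)\fro G^2$, which proves the claim.

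The function $y=\sqrt{2f(W(t))}$ is Lipschitz and satisfies
\[
\sqrt\mu\,y\le\fro G\le y,\qquad y\dot y=-\fro G^2+\fro N^2+\langle G,E\rangle .
\]
If the first alternative of \eqref{cond2} holds, then $\dot y\le(-\nu+\Lambda^{-1})y+\sigma$. If it fails, we use $\dot y\le\sigma\le-\nu y+\fro G+\sigma$. In that case either $\fro G\le2Ke^{-\nu t}$, or else $t\in\mT$ and $s(W)\le2Ke^{-\nu t}$. Almost everywhere on $[0,T']$, therefore,
\[
\dot y\le(-\nu+\Lambda^{-1})y+Ke^{-\nu t}\Bigl(3+2\cdot\mathbf 1_\mT(t)\frac{\fro G}{s(W)}\Bigr).
\]
Since $T\le\Lambda$ and $y(0)\le2R\le2K$, integration gives $y(T')\le K\Lambda^{28}e^{-\nu T'}$. Hence
\begin{equation}\label{final}
f(W(T'))\le K^2\Lambda^{56}e^{-2\nu T'} .
\end{equation}
Together with \eqref{good} and $\Pr(\mE)\ge1-3p/4$, this proves Theorem~\ref{thm2}.

For the flow, sum \eqref{good} over $T=1,2,\dots$. With probability at least $1-p$, the path is good at every integer horizon. Apply \eqref{final} with $T=\max\{1,\lceil T'\rceil\}$, for which $\Lambda(T)\le2\Lambda(T')$.

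It remains to check that the factors exist as long as their product does. By \eqref{flow}, $\Delta=AA^\top-B^\top B$ is constant, and $\|\Delta\|\le R\le0.1$. The identities $(A^\top A)^2=W^\top W+A^\top\Delta A$ and $(BB^\top)^2=WW^\top-B\Delta B^\top$ give
\begin{equation}\label{factors}
\|A\|,\|B\|\le0.8,\qquad\text{and hence}\qquad s(A),s(B)\ge s(W).
\end{equation}
On every bounded time interval, the factors thus stay in a compact subset of the domain of $F$. This proves Theorem~\ref{thm1}.\qed

\section{Proof for Theorem~\ref{thm3}}\label{appC}
We keep the normalization and notation of Appendix~\ref{appB}.

\emph{Parts (a) and (b).} We verify \eqref{cond} on every good path, with $K=2\Lambda R$ and $\varepsilon=4/\Lambda^2$. Put $W_\perp=P_\star W$. Alignment gives $P_\star\nabla\mL(W-W_\perp)=0$. By strong convexity and smoothness,
\[
\langle W_\perp,G\rangle\ge\mu\fro{W_\perp}^2,\qquad \fro{P_\star G}\le\fro{W_\perp}.
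\]
Also $\langle W_\perp,N\rangle=0$, because $W_\perp Q=0$. Hence $\frac d{dt}\fro{W_\perp}\le-\mu\fro{W_\perp}+\sigma$ almost everywhere, and
\[
\fro{W_\perp(t)}\le Re^{-\mu t}+\sigma T\le2Re^{-\mu t}.
\]

Suppose that the second alternative of \eqref{cond} fails. Then both $s(W)$ and $\fro G$ exceed $\Lambda\fro{W_\perp}$, so
\[
\|P_\star(I-P)\|=\|W_\perp W^+\|\le1/\Lambda<1 .
\]
This forces $\dim\ker P_\star=r$. The kernels of $P$ and $P_\star$ then have equal dimension, so $\|P(I-P_\star)\|=\|P_\star(I-P)\|$. Therefore
\[
\fro N\le\|P(I-P_\star)\|\,\fro G+\fro{P_\star G}\le2\fro G/\Lambda,
\]
which is the first alternative. For $t\le T$ we have $e^{-2\nu t}\le2e^{-2\mu t}$, so \eqref{final} gives $f(W(t))\le8R^2\Lambda^{58}e^{-2\mu t}$. The probability estimates of Appendix~\ref{appB4} now yield (a) and (b).

\emph{Part (c).} Write $s_\star=s(W^\star)$. We first prove a local inequality. Suppose that $W\in\mR$ and
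\begin{equation}\label{local}
f(W)\le\mu^3s_\star^2/128 .
\end{equation}
Then $D=W-W^\star$ has $\fro D\le\mu s_\star/8$. Since $PD=-PW^\star$ and $DQ=-W^\star Q$, we have $PDQ=-PDW^{\star+}DQ$. Hence $\langle N,D\rangle\le\fro D^3/s_\star\le\mu\fro D^2/8$. Strong convexity gives
\begin{equation}\label{pl}
f(W)\le\langle G,D\rangle-\frac\mu2\fro D^2\le\fro{\Pi_WG}\fro D-\frac{3\mu}8\fro D^2\le\frac2{3\mu}\fro{\Pi_WG}^2 .
\end{equation}

Take $T=C_2\kappa\log\Gamma_\star$, with $C_2$ a large absolute constant. The step size in (c) then satisfies $h\le\sigma^{C_1}$, and $\Lambda\le2C_0C_2q^2\kappa\log\Gamma_\star$. Part (b) gives \eqref{alltime} up to $k_0=\lfloor T/h\rfloor$. Since $e^{-2\mu T}=\Gamma_\star^{-2C_2}$, it also gives \eqref{local} at $k_0$ when $C_2$ is large.

Every $W\in\mR$ satisfying \eqref{local} has $s(W)\ge7s_\star/8>\sigma$ and $\fro W\le2R$, so it lies in $\Omega$. By \eqref{descent} and \eqref{pl},
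\begin{equation}\label{contract}
f(W_{k+1})\le(1-\mu h)f(W_k)
\end{equation}
holds inductively for all $k\ge k_0$. This proves (c).

\emph{Part (d).} Keep $\sigma$ from part (c), and work on the event of part (a). Since $\Lambda(t)\le\kappa\Lambda(0)(1+\mu t)$, after enlarging $C$ the flow satisfies
\[
f(W(t))\le\tfrac12R^2(q\kappa\log\Gamma_\star)^Ce^{-\mu t}.
\]
Fix $\zeta>0$ below the right side of \eqref{local}, and choose $T_1$ with $f(W(T_1))\le\zeta/2$. The field $F$ is Lipschitz near the compact curve $Z([0,T_1+1])$. The plain scheme is consistent, so it converges uniformly to this curve as $h\to0$. For all sufficiently small $h$, it therefore satisfies \eqref{alltime} up to $k_1=\lceil T_1/h\rceil$. By \eqref{factors}, it also has $f(W_{k_1})\le\zeta$ and $\|A_{k_1}\|,\|B_{k_1}\|\le0.9$.

After $k_1$, the iterates stay in $\mZ$ and satisfy \eqref{contract} for as long as both factor norms are below one. By \eqref{descent}, their total displacement during that time is at most
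\[
\sum_{j\ge0}h\sigma^{-C}\sqrt{2\zeta}\,(1-\mu h)^{j/2}\le2\sigma^{-C}\sqrt{2\zeta}/\mu .
\]
Choose $\zeta$ so that this is below $0.1$. Then the factor norms never reach one, and (d) follows.\qed

\section{Proof for Proposition~\ref{prop1}}\label{appD}
With $S=I$ and $E=0$, the identity in \eqref{gram} gives $\fro{P_\star W(t)}=e^{-t}\fro{P_\star W_0}$. This quantity is almost surely positive, and it bounds both $s(W)$ and $\fro{W-W^\star}$ from below. Global existence and (a) follow.

For (b), write $W=suv^\top$ and $W^\star=u_\star v_\star^\top$ with unit vectors, and put $\alpha=\langle u,u_\star\rangle$ and $\beta=\langle v,v_\star\rangle$. Equation \eqref{flow} gives $\dot\alpha=(1-\alpha^2)\beta/s$ and $\dot\beta=(1-\beta^2)\alpha/s$. Hence
\[
\frac d{dt}(\alpha+\beta)=\frac{1-\alpha\beta}{s}\,(\alpha+\beta).
\]
Initially, take $u$ and $v$ to be the normalized Gaussian factors. Then $s,\alpha,\beta$ are independent, and $\alpha,\beta$ have densities bounded below on $[-0.6,0.6]$. The initial event $\{s\ge2,\ |\alpha|\le\frac12,\ |\alpha+\beta|\le\zeta\}$ thus has probability at least $c\zeta$.

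On this event $\fro{P_\star W_0}\ge1$, so $s(t)\ge e^{-t}$ and $|\alpha+\beta|\le\zeta\exp(2e^t)$. For $t\le\log(\frac12\log\frac1\zeta)$ we obtain $|\alpha+\beta|\le1$, and hence $\alpha\beta\le\frac14$. Consequently,
\[
\fro{W-W^\star}^2=s^2-2s\alpha\beta+1\ge\tfrac{15}{16},
\]
which proves (b).\qed

\end{document}
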